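# Minimax-Optimal Heterogeneous Sufficient Dimension Reduction with Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixture of principal fitted components (mixPFC) gives each latent cluster of a regression its own central subspace. With $s$ active predictors and $q$ fitting functions, Yan, Zhang and Mai (2025) proved the rate $\sqrt{sq^3(\log n)^2\log p/n}$ for a penalized EM algorithm, assuming two well-separated clusters with known centers and covariance. We treat any fixed number of clusters, unknown centers, an unknown dense covariance, and arbitrarily small fixed separation. Both $q$ and the subspace dimension $d$ may grow. A rank-constrained version of the algorithm converges geometrically from a local initial value, without sample splitting. It estimates the coefficients at rate $\sqrt{\{d(s+q)+s\log(ep/s)\}/n}$. For signals of constant order and sufficiently many observations, it estimates the subspaces at rate $\sqrt{s\log(ep/s)/n}$, which does not involve $q$. Both rates are minimax optimal.

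## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that retain its information about a response $Y$. Principal fitted components (Cook and Forzani, 2008) do this through a Gaussian model for $X$ given $Y$. When the population contains unobserved groups, each group may need a different reduction. Yan, Zhang and Mai (2025) introduced the mixPFC model and a group-penalized EM algorithm for this situation.

Their Theorem 4.1 bounds the coefficient and subspace errors by a multiple of
$$\sqrt{sq^3(\log n)^2\log p/n}.\tag{1}$$
It assumes two clusters, zero centers, identity covariance, large separation and a good initial value. They leave the multi-cluster theory open.

Related guarantees for EM also use large separation. Building on Balakrishnan et al. (2017), Cai et al. (2019) treat sparse Gaussian mixtures and Wang et al. (2024) treat sparse mixtures of regressions. Bing et al. (2026) allow many components and unknown covariance when $p<n$. Zhang et al. (2026) obtain the rate $\sqrt{s\log(np)/n}$ for several sparse components with separation above a threshold. None of these works estimates cluster-specific central subspaces. For a single population, minimax rates for sparse central subspaces are given by Huang et al. (2023).

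**Contributions.**

- **The full model.** We analyze mixPFC with any fixed $K$ and all parameters unknown. The separation may be any positive constant, and the mean curves may cross.
- **Optimal rates.** We remove $\log n$ from (1), replace the factor $q^3$ by an additive term for the coefficients, and remove $q$ from the leading term for the subspaces. We prove matching lower bounds.
- **Separation and initialization.** We show that average separation alone cannot give a root-$n$ rate. For identity covariance and bounded, identifiable designs, we construct the required initial value.

## 2. Mixture of Principal Fitted Components

The responses are fixed, and $f_i=f(Y_i)\in\mathbb R^q$ are known fitting functions. The pairs $(X_i,W_i)$ are independent, $W_i$ is unobserved, and
$$X_i\mid W_i=w\sim N(\mu_w+\Gamma_wf_i,\Delta),\qquad \Pr(W_i=w)=\pi_w^*,\qquad w=1,\dots,K.\tag{2}$$
The central subspace of cluster $w$ is $\mathcal S_w=\operatorname{span}(\Delta^{-1}\Gamma_w)$ (Yan et al., 2025, Proposition 2.1).

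An invertible affine change of $f$ alters neither the model nor $\mathcal S_w$. We therefore center and standardize $f$, so that $g_i=(1,f_i^T)^T$ satisfies $n^{-1}\sum_ig_ig_i^T=I$. With $\bar\mu=\sum_w\pi_w^*\mu_w$, define
$$M_w^*=(\mu_w-\bar\mu,\ \Gamma_w),\qquad A_w^*=\Delta^{-1}M_w^*=(b_w^*,B_w^*).$$
Thus $\mathcal S_w=\operatorname{span}(B_w^*)$. Yan et al. use a differently normalized coefficient matrix with the same span. Only the $A_w^*$ will be assumed sparse.

## 3. Rank-Constrained Group-Penalized EM Algorithm

Write $\|\Psi\|_{2,1}$ for the sum of the Euclidean norms of the rows of $\Psi$.

**Algorithm 1.** The inputs are the ranks $d_w$, a sparsity level $k$, penalties $\lambda_t$, and initial values of $\pi_w$, $A_w=(b_w,B_w)$ and $M_w$. Repeat the following for $t=0,1,\dots$

1. *E-step.* Compute probabilities $\gamma_{iw}\propto\pi_w\exp\{(X_i-\bar X-\tfrac12M_wg_i)^TA_wg_i\}$.
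2. *Weighted least squares.* Set $\hat\pi_w=n^{-1}\sum_i\gamma_{iw}$ and
$$\hat M_w=\Big\{\sum_i\gamma_{iw}(X_i-\bar X)g_i^T\Big\}\Big\{\sum_i\gamma_{iw}g_ig_i^T\Big\}^{-1},$$
$$\hat\Delta=\frac1n\sum_{i,w}\gamma_{iw}(X_i-\bar X-\hat M_wg_i)(X_i-\bar X-\hat M_wg_i)^T.$$
Let $\hat\Gamma_w$ be the last $q$ columns of $\hat M_w$.
3. *Group Lasso.* Let $R_w\in\mathbb R^{q\times d_w}$ be an orthonormal basis of the row space of $B_w$, and put $Q_w=\operatorname{diag}(1,R_w)$. Minimize
$$\tfrac12\operatorname{tr}(\Psi^T\hat\Delta\Psi)-\operatorname{tr}\{\Psi^T(\hat M_1Q_1,\dots,\hat M_KQ_K)\}+\lambda_t\|\Psi\|_{2,1}.$$
Set all but the $k$ longest rows to zero. Write the result as $(b_1^+,\beta_1,\dots,b_K^+,\beta_K)$, with $\beta_w\in\mathbb R^{p\times d_w}$.
4. *Refit.* Set $B_w^+=\beta_w(\beta_w^T\hat\Delta\beta_w)^{-1}\beta_w^T\hat\Gamma_w$. The next iterate is $\pi_w=\hat\pi_w$, $A_w=(b_w^+,B_w^+)$, $M_w=\hat\Delta A_w$.

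After $t$ iterations, the subspace estimate is $\mathcal S_w^{(t)}=\operatorname{span}(B_w^{(t)})$.

The group penalty and the refit on reduced predictors follow Yan et al. (2025). We change their algorithm in three ways. We use the pooled residual covariance, as in Cai et al. (2019). We truncate rows, as in Wang et al. (2015). We also project the Lasso response onto an estimated row space, as in sparse reduced-rank regression (Ma et al., 2020). The decreasing penalties used below follow Yi and Caramanis (2015).

## 4. Theory

### 4.1. Preliminary

For subspaces of dimension $m$, let $\mathcal D(\mathcal S,\mathcal S')=\|P_{\mathcal S}-P_{\mathcal S'}\|_F/\sqrt{2m}$. Let $d=\max_wd_w$. We use three restricted norms:

- $\|Z\|_{(k)}$ is the largest Frobenius norm of $k$ rows of $Z$.
- $\|Z\|_{k,d}$ is the supremum of $\langle T,Z\rangle$ over $\|T\|_F\le1$ with at most $3k$ nonzero rows and rank at most $2d$.
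- $\|Z\|_{\rm sp}$ is the supremum of $y^TZy'$ over $3k$-sparse unit vectors.

Let $\sigma>0$ be a lower bound on the nonzero singular values of the $B_w^*$. Set
$$\tau=\max_i\|g_i\|_2\vee\sigma^{-1},\qquad \varepsilon_0^2=\frac{k\{d+\log(ep/k)\}}n,$$
$$\varepsilon^2=\varepsilon_0^2+\frac{dq}n,\qquad \varepsilon_1=\varepsilon_0+\tau\varepsilon^2.$$
Fix any $L\ge1$. Constants $c,C$ depend only on $K$ and $L$, and may change between occurrences.

### 4.2. Main Results

We use four conditions.

**(C1)** We have $\pi_w^*\ge1/L$ and $\|M_w^*g_i\|_2\le L$ for all $i,w$. The eigenvalues of $\Delta$ lie in $[1/L,L]$. The nonzero rows of all $A_w^*$ lie in a set $\mathcal A$ of size at most $s\le p$. Each $B_w^*$ has rank $d_w\ge1$.

**(C2)** With $I_w=\{i:\min_{v\ne w}\|(M_w^*-M_v^*)g_i\|_2\ge1/L\}$, we have $n^{-1}\sum_{i\in I_w}g_ig_i^T\succeq I/L$ for every $w$.

**(C3)** The $A_w^{(0)}$ have at most $k$ nonzero rows jointly, $\operatorname{rank}B_w^{(0)}=d_w$, and
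$$\rho_0:=\max_w\big\{|\log(\pi_w^{(0)}/\pi_w^*)|+\|A_w^{(0)}-A_w^*\|_F+\|M_w^{(0)}-M_w^*\|_{k,d}\big\}\le r/\tau.$$

**(C4)** $\tau\varepsilon\le r$.

Condition (C2) asks each cluster to differ from the others on a part of the design that determines its regression. Since $L$ is arbitrary, there is no separation threshold. Conditions (C3) and (C4) govern initialization and sample size.

**Theorem 4.1.** *There are constants $\kappa\in(0,1)$ and $r,C_1,C_\lambda,C>0$, depending only on $K,L$, with the following property. Let $\min(p,C_1s)\le k\le p$ and $\lambda_t=C_\lambda(\varepsilon_1+\kappa^t\varepsilon)/\sqrt k$. Assume (C1), (C2) and (C4). With probability at least $1-\exp(-n\varepsilon_0^2)\ge1-1/p$, for every initial value satisfying (C3), Algorithm 1 is well defined and, for all $t,w$,*
$$\|B_w^{(t)}-B_w^*\|_F\le C(\kappa^t\rho_0+\varepsilon),\qquad
\mathcal D(\mathcal S_w^{(t)},\mathcal S_w)\le C\,\frac{\kappa^t(\rho_0+\varepsilon)+\varepsilon_1}{\sigma\sqrt{d_w}}.$$
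*Consequently, for $k\asymp s$ and $t\ge C\log n$,*
$$\|B_w^{(t)}-B_w^*\|_F\lesssim\sqrt{\frac{d(s+q)+s\log(ep/s)}n}.\tag{3}$$
*If also $\tau\varepsilon^2\lesssim\varepsilon_0$, then*
$$\mathcal D(\mathcal S_w^{(t)},\mathcal S_w)\lesssim\frac1\sigma\sqrt{\frac{s\{d+\log(ep/s)\}}{nd_w}}.\tag{4}$$

The design and singular-value assumptions of Yan et al. make $\tau$, and hence $q$, bounded. In that case (3) and (4) both equal $\sqrt{s\log(ep/s)/n}$ up to constants.

For balanced slices, or a trigonometric basis on a regular grid, $\max_i\|g_i\|_2^2\asymp q$. Whenever $\tau^2\lesssim q$, their condition $n\gtrsim sq^3\log p$ implies both of our sample-size conditions, because $d\le\min(s,q)$.

The next result shows that the rates are optimal.

**Theorem 4.2.** *Take $k=s$ in the definitions of $\varepsilon_0,\varepsilon$, and assume $\tau\varepsilon\le1$. Fix a parameter satisfying (C1) and (C2), with $\Delta=I$, at most $s/2$ active rows, and first slope matrix $\Gamma_1^0$ of rank $d$. Let $\mathcal N$ consist of the parameters that satisfy these conditions with constant $2L$ and the same $s,d_w,\sigma$, and differ from the fixed one only in $\Gamma_1$, by at most $\varepsilon$ in Frobenius norm. All estimators, even those given the labels, satisfy*
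$$\sup_{\mathcal N}\Pr\{\|\hat B_1-B_1^*\|_F\ge c\varepsilon\}\ge\tfrac12,\qquad
\sup_{\mathcal N}\Pr\Big\{\mathcal D(\hat{\mathcal S}_1,\mathcal S_1)\ge\frac{c\varepsilon_0}{\|\Gamma_1^0\|_2\sqrt d}\Big\}\ge\tfrac12.$$

Thus (3) is optimal, and (4) is optimal when the nonzero singular values have order $\sigma$. The missing labels cost only a constant factor. Rate (3) is the one found by Ma et al. (2020) for a single population. The gap between (3) and (4) parallels the different rates for left and right singular subspaces in Cai and Zhang (2018).

Yan et al. state their separation condition through $\Omega^2=n^{-1}\sum_i\|(\Gamma_2-\Gamma_1)f_i\|_2^2$. Their proof, in Appendix D.1, uses a lower bound on this distance at every $i$, which implies (C2). Some assumption beyond large $\Omega$ is necessary.

**Proposition 4.3.** *Let $K=q=2$, $p\ge3$, $\Delta=I$, $\mu_w=0$ and $\pi_w^*=1/2$. Let the $f_i$ take the values $(\pm\sqrt2,0)$ and $(0,\pm\sqrt2)$ equally often. For every $\Omega_0>0$ there are two parameters with $s=3$ and $\Omega\ge\Omega_0$ such that any estimator satisfies $\mathcal D(\hat{\mathcal S}_1,\mathcal S_1)\ge cn^{-1/4}$ with probability at least $1/4$ under one of them.*

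Finally, in the isotropic setting, (C3) can be obtained from the data. We use a quantitative form of Hennig's (2000) identifiability condition:
$$n^{-1}\sum_i\min_{v\le K}|y_v^Tg_i|\ge1/L\quad\text{for all unit vectors }y_1,\dots,y_K.\tag{5}$$

**Proposition 4.4.** *Assume (C1), (C2), (5), $\Delta=I$ and $\tau\le L$. If $n\ge Cs\log(ep/s)$, a finite likelihood search satisfies (C3), up to relabeling, with probability at least $1-1/p$. If $n\ge Cs^2\log(ep)$, the search takes time polynomial in $n,p$.*

## 5. Discussion

Two facts drive the proof. The population update activates no variables beyond the current and true ones. Also, observing $X$ retains a fixed fraction of the complete-data information, uniformly in $p$ and $q$. Together they carry the classical local convergence of EM (Dempster et al., 1977; Redner and Walker, 1984) to sparse iterates.

The guarantees concern Algorithm 1, with known ranks and a known sparsity bound. The constants depend on $K$, and the radius $r$ may be smaller than that of Yan et al. Initialization for general $\Delta$ or growing $q$ is not addressed. When mean curves cross, the constant in (C2) can deteriorate as $q$ grows.

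# Appendix

Section A derives Theorem 4.1 from two key lemmas, which are proved in Sections B and C. Section D proves the remaining results. Section E contains two ancillary lemmas.

## A. Proof of Theorem 4.1

Let $\mathbb E$ denote expectation for $(X,W,g)=(X_i,W_i,g_i)$ with $i$ uniform, and let $\mathbb E_n$ denote the sample average. Put
$$x=X-\bar\mu,\qquad \bar x=\mathbb E_nx,\qquad z_w=x-M_w^*g,\qquad z=z_W.$$
Then $z\sim N(0,\Delta)$ is independent of $(W,g)$. Condition (C1) gives $\|M_w^*\|_F+\|A_w^*\|_F\le C$. Matrix remainders $O(\cdot)$ are in Frobenius norm, and a superscript $f$ selects the last $q$ columns.

A *state* is a point $\eta=(\alpha_w,A_w,N_w)_{w\le K}$, with the Euclidean norm. It defines probabilities
$$\gamma_w\propto\exp h_w,\qquad h_w=\alpha_w+(x-\tfrac12N_wg)^TA_wg.$$
The state $\eta^*=(\log\pi_w^*,A_w^*,M_w^*)_w$ gives the true posterior $\gamma_w^*$. Write $\rho=\|\eta-\eta^*\|$. A state is *admissible* if the $A_w$ have at most $k$ nonzero rows jointly and $\operatorname{rank}B_w=d_w$.

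The algorithm's E-step corresponds to $N_w=M_w+2(\bar x,0)$. Changing $N_w$ without changing $A_w^TN_w$ does not affect the algorithm. We call any such state a *representative* of the iterate.

Define
$$\pi_w'=\mathbb E\gamma_w,\quad V_w=\mathbb E\gamma_wgg^T,\quad G_w=\mathbb E\gamma_wz_wg^T,\quad S=\sum_w\mathbb E\gamma_wz_wz_w^T,$$
and denote their sample versions by hats. The population least-squares update is
$$M_w'=M_w^*+G_wV_w^{-1},\qquad \Delta'=S-\sum_wG_wV_w^{-1}G_w^T,\qquad A_w'=\Delta'^{-1}M_w'.\tag{6}$$
Step 2 of the algorithm is
$$\hat M_w=M_w^*-(\bar x,0)+\hat G_w\hat V_w^{-1},\qquad \hat\Delta=\hat S-\sum_w\hat G_w\hat V_w^{-1}\hat G_w^T.\tag{7}$$

We next define the linearized iteration. For a direction $v=(\dot\alpha_w,\dot A_w,\dot N_w)_w$, put
$$\delta_w=\dot\alpha_w+(x-\tfrac12M_w^*g)^T\dot A_wg-\tfrac12(\dot N_wg)^TA_w^*g,\qquad u_v=\delta_W-\mathbb E[\delta_W\mid x,g],$$
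$$a_w=\mathbb E[u_v\mid W=w],\qquad \dot M_w=\mathbb E[u_vzg^T\mid W=w],\qquad \dot\Delta=\mathbb E[u_vzz^T].$$
Let $O_w,R_w^*$ be orthonormal bases of the column and row spaces of $B_w^*$. Set $P_w=R_w^*R_w^{*T}$ and $H_w=O_w(O_w^T\Delta O_w)^{-1}O_w^T$. Define
$$\dot M_w^\flat=\dot M_w-\big(0,\ (I-\Delta H_w)\dot M_w^f(I-P_w)\big),$$
$$\mathcal Jv=\big(a_w,\ \Delta^{-1}(\dot M_w^\flat-\dot\Delta A_w^*),\ \dot M_w^\flat\big)_w.$$
The operator $\mathcal J$ is linear and deterministic. Let $\mathbb H_{\mathcal A}$ be the space of directions whose $\dot A_w$ vanish outside the rows $\mathcal A$.

**Lemma A.1.** *Assume (C1) and (C2).*

*(a) For all $v$, $|a_w|+\|\dot M_w\|_F+\|\dot\Delta\|_F\le C\|v\|$. If $v=\eta-\eta^*$ and $\tau\rho\le c$, then $\|V_w-\pi_w^*I\|_2\le C\tau\rho$ and $\|G_w\|_F\le C\rho$. Moreover, up to errors $O(\tau\rho^2)$,*
$$\log(\pi_w'/\pi_w^*)=a_w,\quad M_w'-M_w^*=\dot M_w,\quad \Delta'-\Delta=\dot\Delta,\quad A_w'-A_w^*=\Delta^{-1}(\dot M_w-\dot\Delta A_w^*).$$

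*(b) If $\tau\rho\le c$ and all $A_w$ are supported on rows $\mathcal T$, then all $A_w'$ are supported on $\mathcal T\cup\mathcal A$. If $v\in\mathbb H_{\mathcal A}$, then $\Delta^{-1}(\dot M_w-\dot\Delta A_w^*)$ is supported on $\mathcal A$, and $\mathcal Jv\in\mathbb H_{\mathcal A}$.*

*(c) There is a norm with $\|v\|\le|v|\le C\|v\|$ and $|\mathcal Jv|\le\kappa_1|v|$, where $\kappa_1<1$ depends only on $K,L$.*

We separate out the noise caused by estimating the row spaces. Define
$$\Xi_w=\mathbb E_n[\gamma_w^*z_wg^T]/\pi_w^*,\qquad \xi=\big(0,\ (0,H_w\Xi_w^f),\ (0,\Delta H_w\Xi_w^f)\big)_w,\qquad v^\circ=\sum_{j\ge0}\mathcal J^j\xi.$$
Then $v^\circ=\mathcal Jv^\circ+\xi$ and $v^\circ\in\mathbb H_{\mathcal A}$. Let $B_w^\circ$ be the last $q$ columns of its $A_w$ component.

**Lemma A.2.** *Assume (C1), (C2), $k\ge s$ and $\tau\varepsilon\le1$. With probability at least $1-\exp(-n\varepsilon_0^2)$,*
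$$\|\Xi_w\|_{k,d}+\|v^\circ\|\le C\varepsilon,\qquad \|\bar x\|_{(k)}+\|\Xi_w\operatorname{diag}(1,R_w^*)\|_{(k)}+\|B_w^\circ R_w^*\|_F\le C\varepsilon_0,\tag{8}$$
*and every admissible state with $\tau\rho\le1$ satisfies*
$$\begin{gathered}\|\hat V_w-V_w\|_2\le C\tau\varepsilon,\\
|\hat\pi_w-\pi_w'|+\|\hat S-S\|_{\rm sp}+\|\hat G_w-G_w-\pi_w^*\Xi_w\|_{k,d}\le C(\varepsilon_0+\tau\rho\varepsilon).\end{gathered}\tag{9}$$

The rest of this section takes place on this event.

### A.1. One iteration

**Lemma A.3.** *Let $\eta$ be admissible. Put*
$$y=\eta-\eta^*-v^\circ,\qquad \zeta=\varepsilon_0+\tau(\rho+\varepsilon)\varepsilon,\qquad \omega=\lambda\sqrt k+C_1^{-1/2}\|y\|+\tau\rho^2.$$
*There are constants $c_0,C_0,C$, independent of $C_1\ge1$, such that the following holds. If $\tau(\rho+\varepsilon+\lambda\sqrt k)\le c_0$ and $\lambda\sqrt k\ge C_0\zeta$, the update with penalty $\lambda$ has an admissible representative $\eta^+$ with*
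$$\|\eta^+-\eta^*-v^\circ-\mathcal Jy\|\le C\omega.$$

*Proof.* The assumptions give $\zeta\le\omega$ and $\tau\omega\le Cc_0$. We use three consequences of the definition of $\|\cdot\|_{k,d}$:

- $\|ZQ\|_{k,d}\le\|Z\|_{k,d}\|Q\|_2$.
- $\|ZQ\|_{(k)}\le\|Z\|_{k,d}\|Q\|_2$ if $\operatorname{rank}Q\le2d$.
- $\|HZ\|_F\le\|H\|_2\|Z\|_{k,d}$ if $H$ is symmetric, with rank at most $2d$ and at most $3k$ nonzero rows.

*Least squares.* Lemma A.1(a) and (9) give
$$\|\hat V_w^{-1}-V_w^{-1}\|_2\le C\tau\varepsilon,\qquad \|\pi_w^*\hat V_w^{-1}-I\|_2\le C\tau(\rho+\varepsilon).$$
Also $\|G_w\|_F\le C\rho$ and $\|\hat G_w-G_w\|_{k,d}\le C\varepsilon$. Subtracting (6) from (7) therefore yields
$$\|\hat M_w-M_w'-\Xi_w\|_{k,d}+\|\hat\Delta-\Delta'\|_{\rm sp}\le C\zeta.$$
In particular, $\|\hat\Delta-\Delta\|_{\rm sp}\le C(\rho+\zeta)$. By Lemma A.1, $A_w'$ has at most $2k$ nonzero rows and bounded Frobenius norm. Hence
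$$Z_w:=\hat M_w-\hat\Delta A_w'\quad\text{satisfies}\quad\|Z_w-\Xi_w\|_{k,d}\le C\zeta.\tag{10}$$

*Group Lasso.* Since $B_w(I-R_wR_w^T)=0$,
$$\|B_w^*(I-R_wR_w^T)\|_F\le\rho,\qquad \|R_wR_w^T-P_w\|_F\le\sqrt2\rho/\sigma.\tag{11}$$
It follows from (8) that $\|\Xi_w^fR_w\|_{(k)}\le\|\Xi_w^fP_w\|_{(k)}+C\tau\rho\varepsilon$. With (10), this gives $\|Z_wQ_w\|_{(k)}\le C\zeta$.

For large $C_0$, Lemma E.2 shows that the Lasso solution is within $C\lambda\sqrt k$ of $\Psi'=(A_w'Q_w)_w$. Because $v^\circ\in\mathbb H_{\mathcal A}$, Lemma A.1(a) and (b) give
$$\|\Psi'_{\mathcal A^c}\|_F\le C(\|y\|+\tau\rho^2).$$

Suppose $k<p$, and let $\Psi'$ have $l\le k$ nonzero rows outside $\mathcal A$. Deleting the shortest $(l+s-k)_+$ of these leaves at most $k$ rows in total. Since $(l+s-k)_+\le ls/k$, the deletion costs at most $\sqrt{s/k}\,\|\Psi'_{\mathcal A^c}\|_F$. Keeping the longest $k$ rows is a best $k$-row approximation, so the truncated Lasso error is at most this cost plus twice the Lasso error. If $k=p$, nothing is truncated. In both cases
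$$(b_w^+,\beta_w)=A_w'Q_w+O(\omega).\tag{12}$$

*Refit.* Drop the index $w$, and write $B'=(A')^f$. By (11), $B^*R$ spans $\mathcal S_w$ and has smallest singular value at least $\sigma/2$. By (12), $\|\beta-B^*R\|_F\le C(\rho+\omega)$. Thus $\beta$ has full rank, and its span has an orthonormal basis within $C\tau(\rho+\omega)$ of $O_w$. The matrix $\hat H=\beta(\beta^T\hat\Delta\beta)^{-1}\beta^T$ depends on $\beta$ only through this span, so
$$\|\hat H-H\|_2\le C\tau(\rho+\omega).$$

Let $T=B'-\beta R^T$. It has at most $3k$ nonzero rows, and (11) and (12) give $\|T\|_F\le C(\rho+\omega)$. Using $\hat H\hat\Delta\beta=\beta$ and (10),
$$B^+=\beta R^T+\hat H\hat\Delta T+\hat HZ^f=B'-(I-H\Delta)T+H\Xi^f+O(\omega).$$
Here the remainder is bounded by $C\{\tau(\rho+\omega)(\rho+\omega+\varepsilon)+\zeta\}\le C\omega$.

Since $(I-H\Delta)B^*=0$, equations (11) and (12) also give
$$(I-H\Delta)T=(I-H\Delta)(B'-B^*)(I-P)+O(\omega).$$
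Insert the expansion of $A'$ from Lemma A.1(a), and use $B^*(I-P)=0$. Together with the first column of (12), this proves
$$A^+-A^*=\Delta^{-1}(\dot M^\flat-\dot\Delta A^*)+(0,H\Xi^f)+O(\omega).\tag{13}$$
In particular $\|B^+-B^*\|_F<\sigma$, so $B^+$ has rank $d_w$.

*The new state.* Choose $N^+$ equal to $\hat\Delta A^++2(\bar x,0)$ on the retained rows, and to $\Delta'A^+$ elsewhere. This is a representative, and $N^+=\Delta'A^++O(\zeta)$. By (13),
$$N^+-M^*=\dot M^\flat+(0,\Delta H\Xi^f)+O(\omega).$$
Finally, $\log(\hat\pi_w/\pi_w^*)=a_w+O(\omega)$. Hence $\eta^+-\eta^*=\mathcal J(\eta-\eta^*)+\xi+O(\omega)$. Subtracting $v^\circ=\mathcal Jv^\circ+\xi$ completes the proof. ∎

### A.2. Proof of the theorem

Represent the initial value by projecting $N_w-M_w^*$ onto the column space of $A_w^{(0)}$. Then $y_0=\eta_0-\eta^*-v^\circ$ satisfies $|y_0|\le C(\rho_0+\varepsilon)$.

Put $\theta=(1-\kappa_1)/4$ and $\kappa=\kappa_1+2\theta$. Since $\rho\le|y|+C\varepsilon$, we have $\tau\rho^2\le2\tau|y|^2+C\varepsilon_1$. Choose $C_1$ large and $r_1\le\min(1,c_0/2)$ small. Whenever Lemma A.3 applies and $\tau|y_t|\le r_1$, it then gives
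$$|y_{t+1}|\le(\kappa-\theta)|y_t|+C_2C_\lambda(\varepsilon_1+\kappa^t\varepsilon),\tag{14}$$
where $C_2$ does not depend on $C_\lambda\ge1$.

Let $C_3=C_2C_\lambda/\theta$. We prove by induction that
$$|y_t|\le\kappa^t(|y_0|+C_3\varepsilon)+C_3\varepsilon_1.\tag{15}$$
For any given $C_\lambda$, we can choose $r$ so small that (15) implies all of the following:

- $\tau|y_t|\le r_1$ and $\tau(\rho+\varepsilon+\lambda_t\sqrt k)\le c_0$.
- $\tau(|y_0|+C_3\varepsilon)\le1$ and $C_3\tau\varepsilon\le1$.

The last two inequalities give $\zeta\le C\varepsilon_1+\kappa^t\varepsilon$, with $C$ independent of $C_\lambda$. So we first fix $C_\lambda$ large enough that $\lambda_t\sqrt k\ge C_0\zeta$, and then fix $r$. Lemma A.3 applies, and (14) advances (15) from $t$ to $t+1$.

The coefficient bound follows from $\|B_w^{(t)}-B_w^*\|_F\le|y_t|+\|v^\circ\|$. For the subspace, let $\hat P$ project onto $\mathcal S_w^{(t)}$. Then
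$$\sigma\sqrt{d_w}\,\mathcal D(\mathcal S_w^{(t)},\mathcal S_w)\le\|(I-\hat P)B_w^*R_w^*\|_F\le\|(B_w^{(t)}-B_w^*)R_w^*\|_F\le|y_t|+\|B_w^\circ R_w^*\|_F.$$
Apply (8) and (15). ∎

## B. Proof of Lemma A.1

### B.1. Linearization

For an observation with design vector $g$, let
$$\rho(g)=\sum_w\big(|\dot\alpha_w|+\|\dot A_wg\|_2+\|\dot N_wg\|_2\big).$$
Then $\mathbb E\rho(g)^2\le C\|v\|^2$ and $\rho(g)\le C\tau\|v\|$. Given $g$, each $\delta_w$ has sub-Gaussian norm at most $C\rho(g)$. Thus $\|u_v\|_{L^2}\le C\|v\|$.

For $v=\eta-\eta^*$, we have $h_w-h_w^*=\delta_w-\frac12(\dot N_wg)^T\dot A_wg$. The softmax has bounded first and second derivatives. Consequently,
$$\gamma_w-\gamma_w^*=\gamma_w^*\Big(\delta_w-\sum_j\gamma_j^*\delta_j\Big)+\mathrm{rem}_w,\qquad \|\mathrm{rem}_w\|_{L^2}\le C\tau\rho^2.\tag{16}$$
Also $\mathbb E[|\gamma_w-\gamma_w^*|\mid g]\le C\tau\rho$, which proves the bound on $V_w$.

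Since $\|z_w-z\|_2\le2L$, both $z_w^TTg$ and $\langle T,z_wz_w^T-\Delta\rangle$ have $L^2$ norm at most $C\|T\|_F$. By duality, for every square-integrable $\phi$,
$$\|\mathbb E\phi z_wg^T\|_F+\|\mathbb E\phi(z_wz_w^T-\Delta)\|_F\le C\|\phi\|_{L^2}.\tag{17}$$
This bounds $\dot M_w$ and $\dot\Delta$. Next,
$$G_w=\mathbb E(\gamma_w-\gamma_w^*)z_wg^T,\qquad S-\Delta=\sum_w\mathbb E(\gamma_w-\gamma_w^*)(z_wz_w^T-\Delta).$$
Equations (16) and (17) show that, up to $O(\tau\rho^2)$,
$$\pi_w'-\pi_w^*=\pi_w^*a_w,\qquad G_w=\pi_w^*\dot M_w,\qquad S-\Delta=\dot\Delta.$$
Substitution in (6) proves (a).

### B.2. Preservation of sparsity

Let $U=\mathcal T\cup\mathcal A$ and $F=\Delta_{U^cU}\Delta_{UU}^{-1}$. Since $M_w^*=\Delta A_w^*$, we have $(M_w^*)_{U^c}=F(M_w^*)_U$. Therefore $x_{U^c}-Fx_U$ is centered and independent of $(x_U,g)$.

The weights $\gamma_w$ depend only on $(x_U,g)$. Weighted least squares thus gives
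$$(M_w')_{U^c}=F(M_w')_U,\qquad \Delta'_{U^cU}=F\Delta'_{UU}.$$
The solution of $\Delta'A_w'=M_w'$ is consequently supported on $U$.

For $v\in\mathbb H_{\mathcal A}$, apply this to $\eta^*+tv$ and let $t\to0$. By (a), $T=\Delta^{-1}(\dot M_w-\dot\Delta A_w^*)$ is supported on $\mathcal A$. The corresponding component of $\mathcal Jv$ replaces $T^f$ by $T^fP_w+H_w\Delta T^f(I-P_w)$, which is also supported on $\mathcal A$. This proves (b).

### B.3. Contraction

The definitions are equivariant under $x\mapsto\Delta^{-1/2}x$, and this map changes norms by bounded factors. We may therefore take $\Delta=I$.

For arbitrary $a_w,\dot M_w$ and symmetric $\dot\Delta$, consider
$$\ell=a_W+z^T\dot M_Wg+\tfrac12(z^T\dot\Delta z-\operatorname{tr}\dot\Delta).$$
Its three terms are orthogonal, so
$$\mathbb E\ell^2=\sum_w\pi_w^*(a_w^2+\|\dot M_w\|_F^2)+\tfrac12\|\dot\Delta\|_F^2.$$
We claim that
$$\mathbb E\big(\mathbb E[\ell\mid x,g]\big)^2\ge c\,\mathbb E\ell^2.\tag{18}$$

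We test $\ell$ against Hermite polynomials, the device used for denoised moments by Wu and Yang (2020). For a polynomial $\psi$, put $\tilde\psi(x)=\mathbb E_{z'}\psi(x+\sqrt{-1}\,z')$, with $z'$ standard normal. Taylor's formula gives
$$\tilde\psi(m+z)=\sum_j\langle\nabla^j\psi(m),\mathrm{He}_j(z)\rangle/j!,$$
where $\mathrm{He}_j$ is the Hermite tensor of order $j$. Fix $g=g_i$ and write $m_j=M_j^*g_i$. Hermite orthogonality yields
$$\mathbb E\tilde\psi(m+z)^2=\sum_j\|\nabla^j\psi(m)\|_F^2/j!,$$
$$\mathbb E[\ell\tilde\psi(x)\mid g]=\sum_{j=1}^K\pi_j^*\Big\{a_j\psi(m_j)+\nabla\psi(m_j)^T\dot M_jg+\tfrac12\langle\nabla^2\psi(m_j),\dot\Delta\rangle\Big\}.\tag{19}$$

For $i\in I_w$, take
$$\psi(y)=\chi(y-m_w)\prod_{j\ne w}\left\{\frac{(y-m_j)^T(m_w-m_j)}{\|m_w-m_j\|_2^2}\right\}^3.$$
Here $\chi(y)$ is $y^TTy$, $b^Ty$ or $1$, with $T$ symmetric and $\|T\|_F=\|b\|_2=1$. All terms with $j\ne w$ in (19) vanish. The degree of $\psi$ is at most $3K-1$, and its derivative tensors at each $m_j$ have Frobenius norm at most $C$. Thus $\mathbb E[\tilde\psi(x)^2\mid g]\le C$.

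Write $J_i^2=\mathbb E[(\mathbb E[\ell\mid x,g])^2\mid g=g_i]$. By Cauchy–Schwarz, (19) has absolute value at most $CJ_i$. The quadratic choices of $\chi$ give $\|\dot\Delta\|_F\le CJ_i$. The linear choices then give $\|\dot M_wg_i\|_2\le CJ_i$, and $\chi=1$ gives $|a_w|\le CJ_i$. Square, sum over $i\in I_w$, and apply (C2), which also gives $|I_w|\ge n/L$. Summing over $w$ proves (18).

Now take $a_w,\dot M_w,\dot\Delta$ to be the quantities associated with $v$. Their definitions give $\mathbb E u_v\ell=\mathbb E\ell^2$, so $\|\ell\|_{L^2}\le\|u_v\|_{L^2}$.

Let $\ell^\flat$ be obtained by replacing $\dot M_w$ with $\dot M_w^\flat$. When $\Delta=I$, this replacement is an orthogonal projection. Hence $\|\ell^\flat\|_{L^2}\le\|\ell\|_{L^2}$.

For the direction $\mathcal Jv$, direct substitution shows that
$$\delta_w=a_w+z_w^T\dot M_w^\flat g+\tfrac12z_w^T\dot\Delta z_w-\tfrac12x^T\dot\Delta x.$$
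It follows that $u_{\mathcal Jv}=\ell^\flat-\mathbb E[\ell^\flat\mid x,g]$. Applying (18) to $\ell^\flat$ gives
$$\|u_{\mathcal Jv}\|_{L^2}\le\sqrt{1-c}\,\|u_v\|_{L^2}.$$
We also have $\|\mathcal Jv\|\le C\|u_v\|_{L^2}$. The norm $|v|=\|v\|+C'\|u_v\|_{L^2}$, with $C'$ large, proves (c). ∎

## C. Proof of Lemma A.2

We apply Lemma E.1 with four kinds of test functions:
$$1,\qquad z_w^TTg,\qquad \tau^{-1}(b^Tg)(b'^Tg),\qquad y^T(xx^T-z_wz_w^T)y'.\tag{20}$$
Here $T$ ranges over the set defining $\|\cdot\|_{k,d}$, $b,b'$ are unit vectors, and $y,y'$ are $3k$-sparse unit vectors. Each function is affine in $x$. In the terminology of Section E, its sub-Gaussian norms have size $1$, and those of its increments have size equal to the distance between indices.

The last function suffices to control $S$, because
$$S=\mathbb Exx^T-\sum_w\mathbb E\gamma_w(xx^T-z_wz_w^T).$$
The part quadratic in $x$ does not depend on the state. This is why no factor $\log n$ arises.

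The matrices of size $n_1\times n_2$ with rank at most $m$ and unit Frobenius norm have a $\delta$-net of size at most $(9/\delta)^{(n_1+n_2+1)m}$ (Candès and Plan, 2011, Lemma 3.1). After counting supports, the index sets for $T$ and $(b,b')$ have entropy at most $Cn\varepsilon^2\log(C/\delta)$. The same bound holds with $\varepsilon_0$ for $(y,y')$, and for $T=T_0\operatorname{diag}(1,R_w^*)^T$ with $T_0$ having $k$ nonzero rows.

*At the true state.* Apply Lemma E.1 to $\gamma_w^*\phi$ for $\phi$ in (20), and to $y^Tx$ and $(y^Tx)(y'^Tx)$. Since $\tau\varepsilon\le1$ and $\Xi_w$ has mean zero, this proves (9) at $\eta^*$ and the bounds on $\Xi_w,\bar x$ in (8). Lemma A.1(c) then gives $\|v^\circ\|\le C\|\xi\|\le C\varepsilon$.

The map $(\Xi_j)_j\mapsto B_w^\circ R_w^*$ is deterministic, linear and bounded in Frobenius norm. Its range has dimension at most $sd$, by Lemma A.1(b). For $T_0$ in the unit ball of this range,
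$$\langle T_0,B_w^\circ R_w^*\rangle=\sum_j\langle T_j,\Xi_j\rangle,$$
where each $T_j$ is linear in $T_0$ and $\|T_j\|_F\le C\|T_0\|_F$. Lemma E.1, now with entropy $sd\log(C/\delta)$, gives the last bound in (8).

*Near the true state.* Project $N_w-M_w^*$ onto the column space of $A_w$. This changes no weight and does not increase $\rho$. The matrices in $\eta-\eta^*$ then have at most $2k$ nonzero rows and rank at most $4d$. In the ball $\tau\rho\le1$, the formula for $h_w$ gives, at each design point,
$$\|\gamma_w(\eta)-\gamma_w(\eta')\|_{\psi_2}\le C\tau\|\eta-\eta'\|.$$

For $j\ge0$, restrict to $\tau\rho\le2^{-j}$ and consider $2^j(\gamma_w-\gamma_w^*)\phi$. Use the metric $2^j\tau\|\eta-\eta'\|$ plus the distance between test indices. The entropy is at most $Cn\varepsilon^2\log(C/\delta)$, uniformly in $j$. Since $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$, Lemma E.1 applies with $u=Cn\varepsilon^2+j$. It gives
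$$\sup|(\mathbb E_n-\mathbb E)(\gamma_w-\gamma_w^*)\phi|\le C2^{-j}\Big(\sqrt{u/n}+\tau u/n\Big)\le C(2^{-j}\varepsilon+n^{-1/2}).$$
We used $\tau\le1/\varepsilon\le\sqrt n$. Choosing $j$ with $2^{-j-1}<\tau\rho\le2^{-j}$ proves (9). Taking the constants in each choice of $u$ large makes all failure probabilities sum to at most $\exp(-n\varepsilon_0^2)$. ∎

## D. Proofs of the Remaining Results

### D.1. Proof of Theorem 4.2

Write $\Gamma_1^0=O\Lambda R^T$ for the singular value decomposition. Consider
$$\Gamma_1(E)=\Gamma_1^0+\delta ER^T,\qquad \delta=c'\varepsilon_0.$$
Here $\|E\|_F\le1$, and $E$ has at most $\lceil s/2\rceil$ nonzero rows, all outside the original active set.

There is a $c$-separated family of such $E$ with log-cardinality $\mathcal H\ge\log8\vee cn\varepsilon_0^2$. Indeed, volume packing on one support gives $(sd/2)\log8$. When $p/s$ exceeds an absolute constant, the sparse Varshamov–Gilbert bound gives $cs\log(ep/s)$ (Massart, 2007, Lemma 4.10). Take the larger family.

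These perturbations preserve the rank and do not decrease the smallest nonzero singular value. They move each conditional mean by at most $\tau\delta\le1/(2L)$, so the parameters lie in $\mathcal N$. Even with the labels observed, the Kullback–Leibler divergences are at most $2n\delta^2\le\mathcal H/6$ for small $c'$. By Fano's inequality, the error probability in identifying $E$ is at least $1/2$.

The subspace indexed by $E$ is spanned by $O+F$, where $F=\delta E\Lambda^{-1}$, $O^TF=0$ and $\|F\|_2\le1/2$. Let $P,P'$ be the projectors for $F,F'$. Then
$$(P-P')(O+F)=(I-P')(F-F').$$
For $y\perp O$, we have $\|P'y\|_2\le\|y\|_2/2$. Hence
$$\|P-P'\|_F\ge\|F-F'\|_F/4\ge c\delta/\|\Gamma_1^0\|_2.$$
This proves the subspace bound, and the coefficient bound with $\varepsilon_0$ in place of $\varepsilon$.

If $d(q-d)\le n\varepsilon_0^2$, then $\varepsilon^2\le3\varepsilon_0^2$ and we are done. Otherwise $n\varepsilon^2\le3d(q-d)$. In that case use $\Gamma_1^0+c'\varepsilon OER_\perp^T$, where $R_\perp$ completes $R$ to an orthonormal basis and $E$ runs over a $1/8$-packing of the unit ball of $\mathbb R^{d\times(q-d)}$. The same membership check and Fano argument finish the proof. ∎

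### D.2. Proof of Proposition 4.3

We use the singularity of overfitted mixtures (Chen, 1995). With coordinate vectors $\mathbf e_j$, take
$$\Gamma_1=(\Omega_0\mathbf e_1,\ \mathbf e_2+\delta\mathbf e_3),\qquad \Gamma_2=(-\Omega_0\mathbf e_1,\ \mathbf e_2-\delta\mathbf e_3),$$
for $\delta=0$ and $\delta=n^{-1/4}/2$. The two values of $\mathcal S_1$ are at distance of order $n^{-1/4}$.

At $f_i=(\pm\sqrt2,0)$ the two laws agree. At the other points, their chi-square divergence is $\cosh(2\delta^2)-1\le\exp(2\delta^4)-1$. The divergence of the whole sample is therefore at most $e^{1/8}-1$, and the total variation distance is below $1/2$. Le Cam's two-point inequality proves the claim. ∎

### D.3. Proof of Proposition 4.4

Here $m=K(q+1)\le KL^2$ is bounded. Put $\varepsilon'=\sqrt{s\log(ep/s)/n}$. Let $\Theta$ contain all $\vartheta=(\pi_w,M_w)_w$ with probability weights $\pi_w\ge1/L$, $\|M_w\|_F\le L$, and at most $s$ nonzero rows jointly. Define
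$$\mathcal L_n(\vartheta)=\mathbb E_n\log\sum_w\pi_w\exp\{(X-\bar X-\tfrac12M_wg)^TM_wg\}.$$
Let $\mathcal L$ be its population version, with $x$ in place of $X-\bar X$. The log-sum-exp function is Lipschitz. Thus Lemma E.1 gives $\sup_\Theta|\mathcal L_n-\mathcal L|\le C\varepsilon'$ with the required probability.

Suppose a finite set $\mathcal G\subset\Theta$ contains a point within $\delta$ of $\vartheta^*$. The maximizer $\hat\vartheta$ of $\mathcal L_n$ over $\mathcal G$ then satisfies
$$\mathcal L(\vartheta^*)-\mathcal L(\hat\vartheta)\le C(\delta+\varepsilon').$$
The left side is the Kullback–Leibler divergence averaged over the design distribution $\nu$.

We show that small divergence forces closeness up to relabeling, uniformly in $n,p$. After a rotation, both parameters lie in dimension at most $2m$. Condition (C2) implies
$$\int\min_{j\ne w}\|(M_w^*-M_j^*)g\|_2\,d\nu\ge L^{-2}.\tag{21}$$
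The bounded triples $(\vartheta,\vartheta^*,\nu)$ satisfying (5) and (21) form a compact set, with the weak topology on $\nu$. The divergence is continuous on this set, so it suffices to consider zero divergence.

In that case, characteristic functions show that the two mixing distributions agree for $\nu$-almost every $g$. If some $M_w^*$ differed from every $M_j$, then $\nu$ would be concentrated on $K$ hyperplanes, contrary to (5). The $M_w^*$ are distinct by (21), so the matrices agree up to permutation. By (21) again, each component is isolated on a set of positive measure, so the weights agree too.

Thus small constants $\delta,\varepsilon'$ make $\hat\vartheta$ as close to a relabeling of $\vartheta^*$ as required. Delete the singular values below $1/(2L)$ from its slope matrices, and use the result for both $A_w^{(0)}$ and $M_w^{(0)}$. This gives (C3). A $\delta$-net of $\Theta$ proves the first assertion.

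For the second, we use variance screening (Johnstone and Lu, 2009). The covariance of $x$ is $\Sigma=I+\sum_w\pi_w^*M_w^*M_w^{*T}$. By Lemma E.1, the sample variances have error at most $C\sqrt{\log(ep)/n}$. Every $s\times s$ principal submatrix of the sample covariance has operator-norm error at most $C\varepsilon'$.

Let $\mathcal T$ index the $s$ largest sample variances. Every omitted active coordinate is outranked by an inactive one. Hence
$$\sum_w\|(M_w^*)_{\mathcal T^c}\|_F^2\le Cs\sqrt{\log(ep)/n}.$$
Let $P$ project onto the leading $m\wedge s$ eigenvectors of the sample covariance on $\mathcal T$. Since $\Sigma-I$ has rank at most $m$, Weyl's inequality gives $\sum_w\|(I-P)(M_w^*)_{\mathcal T}\|_F^2\le C\varepsilon'$.

For $n\ge Cs^2\log(ep)$, we may therefore take $\mathcal G$ to be a $\delta/2$-net of the parameters whose columns lie in the range of $P$. Its size depends only on $K,L$. ∎

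## E. Ancillary Lemmas

Say that nonnegative numbers $c_1,\dots,c_n$ have *size* $D$ if $n^{-1}\sum_ic_i^2\le CD^2$ and $\max_ic_i\le C\tau D$. The first lemma is a standard chaining bound.

**Lemma E.1.** *Let $u\ge1$. Let $\phi_i(\vartheta)$ be independent continuous processes on a metric space with diameter at most $C$ and entropy at most $Cu\log(C/\delta)$ at every scale $\delta\le1$. Suppose the numbers $\|\phi_i(\vartheta)\|_{\psi_1}$ have size $1$, and the numbers $\|\phi_i(\vartheta)-\phi_i(\vartheta')\|_{\psi_1}$ have size $\operatorname{dist}(\vartheta,\vartheta')$. With probability at least $1-e^{-u}$,*
$$\sup_\vartheta|(\mathbb E_n-\mathbb E)\phi(\vartheta)|\le C\big(\sqrt{u/n}+\tau u/n\big).$$

*Proof.* By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1), a centered average with $\psi_1$ norms of size $D$ exceeds $CD(\sqrt{u'/n}+\tau u'/n)$ in absolute value with probability at most $2e^{-u'}$.

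Take nets at scales $2^{-j}$. There are at most $\exp\{Cu(j+1)\}$ links at level $j$, each of length at most $C2^{-j}$. Apply Bernstein's inequality with $u'=C'u(j+1)$ to these links and to the points of the first net. A union bound and $\sum_j2^{-j}(j+1)<\infty$ give the claim. ∎

The second lemma is the usual Lasso argument. Controlling the largest noise coordinates jointly gives the factor $\log(ep/k)$, as in Bellec et al. (2018).

**Lemma E.2.** *Suppose $\hat\Delta\succeq0$, $\Delta\succeq I/L$ and $\|\hat\Delta-\Delta\|_{\rm sp}\le1/(162L)$. Let $\Psi'$ have at most $2k$ nonzero rows, and let $\|Z\|_{(k)}\le\lambda\sqrt k/2$. Then*
$$\tfrac12\langle\Psi,\hat\Delta\Psi\rangle-\langle\hat\Delta\Psi'+Z,\Psi\rangle+\lambda\|\Psi\|_{2,1}$$
*has a minimizer, and every minimizer is within $16L\lambda\sqrt k$ of $\Psi'$ in Frobenius norm.*

*Proof.* Suppose the objective at $\Psi'+D$ is no larger than at $\Psi'$. Split $D$ into blocks $D_j$ of $k$ rows, in decreasing order of row length. Then $\sum_j\|D_j\|_F\le\|D\|_F+\|D\|_{2,1}/\sqrt k$. Comparing the objectives gives
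$$0\le\tfrac12\langle D,\hat\Delta D\rangle\le\langle Z,D\rangle+\lambda\big(2\sqrt{2k}\|D\|_F-\|D\|_{2,1}\big)\le4\lambda\sqrt k\|D\|_F-\tfrac\lambda2\|D\|_{2,1}.$$
Thus $\sum_j\|D_j\|_F\le9\|D\|_F$, and
$$\langle D,\hat\Delta D\rangle\ge\big(1/L-81\|\hat\Delta-\Delta\|_{\rm sp}\big)\|D\|_F^2\ge\|D\|_F^2/(2L).$$
Combining the two displays proves the bound. It also shows that this sublevel set is compact, so a minimizer exists. ∎
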